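# Comparing Response Incentives: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable has a response incentive when every optimal policy is sensitive to interventions on it. We ask when a response incentive on one variable forces a response incentive on another. For single-decision causal influence diagrams, we give a sound and complete criterion that can be checked in polynomial time. The same criterion decides when one incentive is always at least as strong as another, where strength is the utility lost by not responding. Among the variables that admit an incentive, these pairwise comparisons are the only constraints: every nonnegative assignment of strengths that respects them is attained exactly by some model. We also determine when several sensitive attributes can each be free to ignore, yet costly to ignore together.

## 1 Introduction

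A designer usually wants an agent to respond to some variables and to ignore others. Does the causal structure of the task allow both? Two examples will accompany us through the paper.

**Example 1 (Grade prediction).** In an example of Everitt et al. (2021), race affects which high school a student attends, and the school affects their grade. A predictor observes the school. If it is incentivised to respond to race, must it be incentivised to respond to the school? Does it matter whether it also observes race?

**Example 2 (Insurance pricing).** An insurer's profit depends on the price it sets and on a hidden health condition. It observes a test result, which depends on the condition and on which laboratory ran the test. Can it be incentivised to respond to the laboratory but not to the condition?

Everitt et al. characterise the nodes that have a response incentive in *some* model compatible with a diagram. That does not say which incentives can occur in the *same* model. They also name the relative strength of incentives as a matter that their graphical results leave untouched.

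**Contributions.** We settle both matters for response incentives in single-decision diagrams.

- *Comparison* (Theorem 7). One graphical criterion decides whether an incentive on $X$ always implies an incentive on $Z$, and whether the latter is always at least as strong. The admissibility question of Everitt et al. is the special case in which $Z$ is isolated.
- *Profiles* (Theorem 8). We describe exactly which vectors of strengths a diagram allows, and hence which sets of nodes can be the response incentives of one model.
- *Joint incentives* (Theorem 9). Either ignoring a set of attributes always costs the same as ignoring one particular member, or some model makes the set costly while every member is free.

## 2 Setup

### 2.1 Structural Causal Influence Models

We use the framework of Everitt et al. (2021). A *causal influence diagram* (CID) $\mathcal G$ is a directed acyclic graph with structure nodes, childless utility nodes and one decision $D$. The parents $\mathbf O$ of $D$ are the *observations*.

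A compatible *structural causal influence model* (SCIM) gives each node $V$ a finite domain and an independent finite exogenous variable $\varepsilon^V$. Each node except $D$ is a given function of its parents and its exogenous variable. A *policy* $\pi$ supplies such a function for $D$. Utility nodes are real-valued, and the agent maximises the expectation of their sum $\mathcal U$.

We write $W_{\mathbf x}(\varepsilon)$ for the value of $W$ under $\mathrm{do}(\mathbf X=\mathbf x)$, and $V\dashrightarrow W$ for a directed path, possibly of length zero. We use two standard facts (Galles and Pearl 1997). Setting a variable to the value it would have taken anyway changes nothing. Once $Z$ is set, an intervention whose directed paths to $W$ all contain $Z$ does not affect $W$.

### 2.2 The Payoff Graph

Let $\mathbf N$ be the structure nodes that do not descend from $D$. Only these can affect the decision. Call the nodes of $\mathbf N\setminus\mathbf O$ *hidden*.

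The *payoff graph* is the subgraph on $\mathbf N$ together with a new sink $U$. A node of $\mathbf N$ is a parent of $U$ if, in $\mathcal G$, it has a child other than $D$ on a directed path from $D$ to a utility node.

**Lemma 1 (Payoffs).** Every SCIM has a function $u$ such that $\mathbb E_\pi[\mathcal U]=\mathbb E_\pi[u(D,\mathbf{Pa}^U)]$ for all $\pi$. Conversely, suppose $U$ has a parent. Then any structural model on $\mathbf N$ respecting the graph, any finite decision domain and any *additive* payoff $u=\sum_{P\in\mathbf{Pa}^U}u^P(D,P)$ arise from a compatible SCIM.

*Proof.* Utility nodes that do not descend from $D$ contribute a constant. The others depend only on $D$, $\mathbf{Pa}^U$ and the exogenous variables of strict descendants of $D$, which we average out.

For the converse, choose for each $P$ a path from $D$ to a utility node through a child $V\ne D$ of $P$. Let its nodes carry a copy of $D$ and, from $V$ onwards, a copy of $P$. The utility node adds $u^P(D,P)$ to its value. ∎

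From now on, directed paths are taken in the payoff graph.

**Definition 2 (Feeding).** A node $V$ *feeds* $W$ if there is a path $V\dashrightarrow W$ on which every node other than $W$ is hidden. In particular, each node feeds itself.

By substitution, each node of $\mathbf N$ is a function of the exogenous variables and the observed parents of its feeders.

## 3 The Strength of a Response Incentive

**Definition 3 (Strength).** A policy *ignores* $\mathbf X\subseteq\mathbf N$ if $D_{\mathbf x}(\varepsilon)=D(\varepsilon)$ for all $\mathbf x$ and $\varepsilon$. The *strength* of the response incentive on $\mathbf X$ is
$$\rho(\mathbf X)=\max_\pi\mathbb E_\pi[\mathcal U]-\max_{\pi\text{ ignores }\mathbf X}\mathbb E_\pi[\mathcal U].$$

Constant policies ignore everything, so both maxima exist. Both are attained by deterministic policies, since $\varepsilon^D$ can be fixed at its best value.

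A node $X$ has a response incentive in the sense of Everitt et al. exactly when $\rho(X)>0$. The diagram *admits* the incentive if this holds in some compatible SCIM. Their criterion uses the *minimal reduction* of $\mathcal G$. This deletes each link $W\to D$ for which $W$ is d-separated from the utility nodes descending from $D$, given $D$ and the other observations. They prove that an incentive on $X$ is admitted if and only if the minimal reduction has a directed path from $X$ to $D$.

When $\varepsilon$ has full support, a deterministic policy ignores an attribute exactly when it is counterfactually fair with respect to it (Kusner et al. 2017; Fawkes and Evans 2023). So $\rho$ is also the price of counterfactual fairness for deterministic policies.

## 4 Comparing Two Incentives

Fix a set $\mathbf X\subseteq\mathbf N$ and a node $Z\in\mathbf N$. The comparison is in *upstream mode* if some member of $\mathbf X$ has a path to $Z$, and in *lateral mode* otherwise.

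Call a directed path *free* if it has no edge into $Z$. A node *freely feeds* another if it feeds it along a free path.

**Definition 4 (Blocks).** The *block graph* is the undirected graph on $\mathbf N$ that joins each hidden node to the observations it freely feeds. Its components are the *blocks*.

For a union of blocks $\mathbf L$, let $\mathbf A(\mathbf L)$ be the observations with a path to $U$ or to an observation in $\mathbf L$.

**Definition 5 (Eligibility).** The *eligibility graph* of $\mathbf L$ is the undirected graph that joins each hidden node to the nodes of $\mathbf A(\mathbf L)\cup\{U\}$ that it feeds. In lateral mode, a node is *eligible* if this graph connects it to $U$. In upstream mode, every node is eligible.

**Definition 6 (Live nodes and anchors).** The set of *live* nodes is the smallest union of blocks $\mathbf L$ containing every eligible $V\in\mathbf N\setminus\{Z\}$ for which one of the following holds:

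- **(L1)** $V$ feeds $U$.
- **(L2)** $V$ feeds $Z$, and $Z\dashrightarrow U$.
- **(L3)** $V$ freely feeds some $M\in\mathbf A(\mathbf L)$ with $Z\dashrightarrow M$.

An *anchor* is an observation other than $Z$ that is live or has a path to $U$.

The conditions are monotone in $\mathbf L$, so adding one block at a time computes the live set in polynomial time. An observed $Z$ forms a block on its own and is never live.

**Theorem 7 (Comparison criterion).** For a single-decision CID, the following are equivalent.

1. In every compatible SCIM, $\rho(\mathbf X)\le\rho(Z)$.
2. In every compatible SCIM, $\rho(\mathbf X)>0$ implies $\rho(Z)>0$.
3. Every directed path from $\mathbf X$ to an anchor contains $Z$.

When they hold, we write $\mathbf X\preceq Z$.

*Proof.* Clearly (1) implies (2). That (2) implies (3) is the completeness direction, proved in Lemma 16 of Appendix B. Here we prove soundness, that (3) implies (1).

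Let $\pi$ be a deterministic policy that ignores $Z$, and put $\varphi(\varepsilon)=\pi(\mathbf O(\varepsilon))$. Then $\varphi(\varepsilon)=\pi(\mathbf O_z(\varepsilon))$ for all $z$. We will find a policy that ignores $\mathbf X$ and does at least as well.

Let $\mathbf K\subseteq\mathbf N$ be the eligible nodes, and let $\mathbf R=\mathbf K\setminus(\mathbf L\cup\{Z\})$. No node satisfying (L1), (L2) or (L3) lies in $\mathbf R$.

In lateral mode, let $\mathbf B=\mathbf A(\mathbf L)$. In upstream mode, let $\mathbf B$ be the observations with a free path to an anchor. In both modes, $\mathbf B$ contains the anchors, lies inside $\mathbf A(\mathbf L)$, and contains every observation with a free path to $\mathbf B$.

Moreover, every path from $\mathbf X$ to $\mathbf B$ contains $Z$. Suppose instead that a path avoiding $Z$ ends at $W\in\mathbf B$. In upstream mode, it extends by a free path to an anchor. In lateral mode, $W$ is an anchor or has a path to a live observation, and no path from $\mathbf X$ contains $Z$. Both cases contradict (3).

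*Step 1: resample $\mathbf R$.* Let $\mathbf B^0$ be the members of $\mathbf B$ that do not descend from $Z$. This set contains the observed ancestors of its members. So the event $\mathbf B^0=b$ is a conjunction of conditions, one for each $W\in\mathbf B^0$, each involving only the exogenous variables of the feeders of $W$.

These feeders differ from $Z$, share a block, and are either all eligible or all ineligible. Hence the event is a product $E_b\times F_b$, where $E_b$ constrains $\varepsilon^{\mathbf R}$ and $F_b$ constrains the remaining variables.

For each $b$, independently of $\varepsilon$, draw $\eta_b$ from the law of $\varepsilon^{\mathbf R}$ given $E_b$. If $E_b$ is nonempty but has probability zero, take any of its elements. Obtain $\varepsilon'$ from $\varepsilon$ by replacing $\varepsilon^{\mathbf R}$ with $\eta_{\mathbf B^0(\varepsilon)}$. Then $\varepsilon'$ has the same law as $\varepsilon$, and $\mathbf B^0(\varepsilon')=\mathbf B^0(\varepsilon)$.

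*Step 2: resampling preserves $\mathbf B$ and the payoff.* We claim that
$$\mathbf B_z(\varepsilon')=\mathbf B_z(\varepsilon)\ \text{ for all }z,\qquad \mathbf{Pa}^U(\varepsilon')=\mathbf{Pa}^U(\varepsilon).$$

For the first equation, go through $\mathbf B$ in topological order. The claim is clear for $Z$ and for $\mathbf B^0$. Any other $W\in\mathbf B$ descends from $Z$, so its free feeders lie outside $\mathbf R$ by (L3). Under $\mathrm{do}(Z=z)$, the node $W$ depends only on $z$ and on the exogenous variables and observed parents of its free feeders other than $Z$. Those parents are earlier members of $\mathbf B$.

For the second equation, go through the observed ancestors of $U$ in topological order. Those that do not descend from $Z$ are anchors, and so lie in $\mathbf B^0$. If $W$ descends from $Z$, then $Z\dashrightarrow U$, and each feeder of $W$ either feeds $Z$ or freely feeds $W$. It therefore lies outside $\mathbf R$, by (L2) or (L3). So all observed ancestors of $U$ are unchanged. The hidden parents of $U$ are then unchanged by (L1).

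It follows that
$$\mathbb E[u(\varphi(\varepsilon'),\mathbf{Pa}^U(\varepsilon))]=\mathbb E_\pi[\mathcal U].$$
Fix values of the $\eta_b$ for which the left side is at least $\mathbb E_\pi[\mathcal U]$.

*Step 3: compute $\varphi(\varepsilon')$.* An observation outside $\mathbf B\cup\{Z\}$ is not live. Its free feeders other than $Z$ therefore lie in $\mathbf R$ or outside $\mathbf K$. The resampled variables on $\mathbf R$ are determined by $\mathbf B^0$. So $\mathbf O_z(\varepsilon')$, and with it $\varphi(\varepsilon')$, can be computed from $\mathbf B_z(\varepsilon)$, $\varepsilon^{\mathbf N\setminus\mathbf K}$ and $z$.

The input $z$ is redundant if $Z\in\mathbf B$. It is unused if $Z$ is live, since $Z$ is then hidden and the observations it feeds are live. It can be replaced by a constant if $Z$ has no path to $\mathbf B$. In these three cases, there is a function $g$ with
$$\varphi(\varepsilon')=g\big(\mathbf B_z(\varepsilon),\varepsilon^{\mathbf N\setminus\mathbf K}\big)\quad\text{for all }z\text{ and }\varepsilon.\tag{$*$}$$

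In the remaining case, $Z$ is neither live nor in $\mathbf B$, but has a path to $\mathbf B$. Then $Z$ is hidden, and the first observation $M$ on that path lies in $\mathbf B$. It shares a block with $Z$, so it is not live. By (L3), it is ineligible.

We are therefore in lateral mode. Every feeder of $Z$ feeds $M$, so it lies outside $\mathbf K$ and its observed parents lie in $\mathbf B$. Hence the actual value $z=Z(\varepsilon)$ can be computed from $\mathbf B(\varepsilon)$ and $\varepsilon^{\mathbf N\setminus\mathbf K}$.

*Step 4: conclude.* In upstream mode, $\mathbf K=\mathbf N$ and $(*)$ holds, so $g$ is a policy. Every path from $\mathbf X$ to $\mathbf B$ contains $Z$, so $\mathbf B_{\mathbf x}(\varepsilon)=\mathbf B_z(\varepsilon)$ for $z=Z_{\mathbf x}(\varepsilon)$. By $(*)$, the policy $g$ ignores $\mathbf X$.

In lateral mode, $\varphi(\varepsilon')$ is always a function of $\mathbf B$ and $\varepsilon^{\mathbf N\setminus\mathbf K}$. The set $\mathbf B$ contains its observed ancestors, and the feeders of each member are all eligible or all ineligible. As in Step 1, $\varepsilon^{\mathbf K}$ and $\varepsilon^{\mathbf N\setminus\mathbf K}$ are independent given $\mathbf B$.

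Since $\mathbf{Pa}^U$ is a function of $\mathbf B$ and $\varepsilon^{\mathbf K}$, knowing $\varepsilon^{\mathbf N\setminus\mathbf K}$ does not change the conditional value of any action. So some function of $\mathbf B$ alone does at least as well as $\varphi(\varepsilon')$. It ignores $\mathbf X$, which has no path to $\mathbf B$. ∎

The table applies the criterion to four pairs of payoff graphs. Rows 1 and 2 are our two examples, with inessential nodes omitted.

| | Payoff graph | Observed | Anchors | $X\preceq Z$? |
|---|---|---|---|---|
| 1a | $X\to Z\to U$ | $Z$ | none | yes |
| 1b | as 1a | $X,Z$ | $X$ | no |
| 2a | $X\to W\leftarrow Z\to U$ | $W$ | none | yes |
| 2b | 2a with $W\to U$ | $W$ | $W$ | no |
| 3a | $Z\to M\to U$; $M\leftarrow Y\to J\leftarrow X$ | $M,J$ | $M$ | yes |
| 3b | 3a with $X\to Z$ | $M,J$ | $M,J$ | no |
| 4a | $Y\to Z\to W\leftarrow S\to U$; $Y\to M\to W'\leftarrow S$; $Y\to J\leftarrow X$ | $W,M,W',J$ | $W,W'$ | yes |
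| 4b | 4a with $W\to M$ | $W,M,W',J$ | all four | no |

In grade prediction, ignoring race ($X$) never costs more than ignoring the school ($Z$). This stops being true once race is observed. The minimal reduction deletes the new link, so rows 1a and 1b have the same minimal reduction. No criterion based on that graph alone can therefore compare incentives.

In insurance pricing, the laboratory ($X$) is independent of the condition ($Z$), and its path to the decision avoids the condition. Even so, its incentive is never the stronger of the two.

Row 3 shows why the two modes differ. Row 4 shows that an edge between two observations can change the answer, even though neither is an ancestor of $U$.

The model for row 4b is a Monty Hall game with four doors. The node $Y$ picks a door, $Z$ reports the pick, and $S$ hides a prize. The node $W$ announces the offset from the reported door to a different, losing door. Then $M$ announces the pair formed by the pick and the door at that offset, and $W'$ releases passwords for those two doors only.

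Keeping the pick wins with probability $1/4$. This is optimal, because the better doors are locked, and it is unaffected by interventions on $Z$. But the agent learns the pick only from $J$, which $X$ can erase. A policy that ignores $X$ wins with probability at most $1/8$.

## 5 Incentive Profiles

Pairwise comparisons might miss constraints on three or more nodes. For instance, if all paths from $X$ to the decision pass through $Y$ or $Z$, one might expect $\rho(X)\le\rho(Y)+\rho(Z)$. In fact there are no further constraints.

**Theorem 8 (Profile criterion).** Let $r\colon\mathbf N\to[0,\infty)$. Some compatible SCIM has $\rho(X)=r(X)$ for all $X\in\mathbf N$ if and only if

1. $r(X)=0$ whenever $\mathcal G$ admits no response incentive on $X$, and
2. $r(X)\le r(Z)$ whenever $X\preceq Z$.

Necessity follows from Theorem 7. Sufficiency is proved in Appendix B.2.

In particular, consider a set of nodes that each admit a response incentive. It is exactly the set of response incentives of some model if and only if it is closed upwards under $\preceq$. So a designer can check a list of wanted and unwanted incentives one pair at a time. If each wanted incentive is admitted and no pair conflicts, one model meets all the requirements.

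## 6 Joint Response Incentives

An audit may find no response incentive on any one sensitive attribute. But the optimal policies that ignore the different attributes need not coincide.

**Theorem 9 (Joint incentive criterion).** For a nonempty set $\mathbf X\subseteq\mathbf N$, exactly one of the following holds.

1. Some $Z\in\mathbf X$ satisfies $\mathbf X\preceq Z$. In this case, $\rho(\mathbf X)=\rho(Z)$ in every compatible SCIM.
2. Some compatible SCIM has $\rho(\mathbf X)>0$, although $\rho(Z)=0$ for every $Z\in\mathbf X$.

*Proof.* A policy that ignores $\mathbf X$ ignores each $Z\in\mathbf X$, because $D_z(\varepsilon)=D_{\mathbf x}(\varepsilon)$ for $\mathbf x=\mathbf X_z(\varepsilon)$. So $\rho(Z)\le\rho(\mathbf X)$. If $\mathbf X\preceq Z$, this gives equality and rules out (2). If no member satisfies $\mathbf X\preceq Z$, Appendix B.2 constructs a model as in (2). ∎

In grade prediction, the pair of race and school falls under (1) when only the school is observed. It falls under (2) when both are observed.

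## 7 Related Work

**Incentive criteria.** The closest work is Everitt et al. (2021), whose concepts are developed further by Carey et al. (2025). Complete criteria have also been given for value of information with several decisions (van Merwijk et al. 2022) and for introduced unfairness (Ashurst et al. 2022). These results ask whether one given incentive is admitted. We know of no earlier characterisation of the implications between response incentives, or of their attainable strengths.

**Graphical comparisons.** Poh and Horvitz (1996) give a sufficient d-separation condition for ordering nodes by value of information. Lee and Bareinboim (2018) and Simoes et al. (2025) use the graph to compare places to intervene. Those comparisons concern adding an observation or a control. Ours concerns a counterfactual constraint on the policy.

**Counterfactual fairness.** Zhou et al. (2024) compute its price for one attribute under an invertibility assumption. Fawkes and Evans (2023) show that, in almost all discrete models, only functions of non-descendants are counterfactually invariant. Our soundness proof also covers the remaining models, in which a policy can undo the effect of an intervention. Theorem 9 is a causal counterpart of the gap between marginal and subgroup fairness (Kearns et al. 2018).

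**Proof techniques.** Blocks are a form of c-component (Tian and Pearl 2002). Lemma 12 adapts the parity construction of Everitt et al., and resembles the use of one-time pads in directed networks (Renault et al. 2014). Combining constructions in tuple-valued nodes follows van Merwijk et al. The algebra $\mathcal R$ below is the common-knowledge partition of Aumann (1976), and the door game is a variant of the problem of Selvin (1975).

## 8 Discussion and Conclusion

A causal influence diagram determines a preorder on its response incentives. Together with the set of admitted incentives, this preorder accounts for every constraint on the strengths of individual nodes.

The completeness results range over all finite SCIMs. Our constructions use large domains and, like those of Everitt et al., deterministic mechanisms and values that occur only under intervention. In narrower model classes the criterion remains sound, but further implications may hold. We have not treated several decisions, or comparisons with a set of nodes in place of $Z$.

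## A Proof Preliminaries

### A.1 Games

In our models, each node's value is a tuple, and each new piece of a construction uses new components. A node *draws* a value by reading a new independent component of its exogenous variable. An observation *publishes* a value by making it a component.

To *send* a value along a directed path, each node but the last stores a copy, and the last node may use it. Sending along a feeding path publishes nothing.

A *game* consists of a structural model on $\mathbf N$, a finite set of actions, an additive payoff and a finite set of *switches*. A switch is a binary parameter in the structural function of a node of $\mathbf X$. In the model itself all switches are 0, but the domains include the values produced by every setting. By Lemma 1, each game below defines a compatible SCIM.

Write $u_d=u(d,\mathbf{Pa}^U)$, evaluated with all switches at 0. Let $\mathbf O^\sigma$ be the observations under the switch setting $\sigma$. Let $\mathcal R$ be the algebra of events that, for every $\sigma$, are determined by $\mathbf O^\sigma$.

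**Lemma 10 (Switches).**

(a) The decision of a deterministic policy that ignores $\mathbf X$ is $\mathcal R$-measurable.

(b) If games are run independently side by side, with separate switches, then $\mathcal R\subseteq\bigotimes_i\mathcal R^i$.

*Proof.* (a) Let $\mathbf x$ be the value of $\mathbf X$ under $\sigma$ and $\varepsilon$. Then $\mathbf O^\sigma(\varepsilon)=\mathbf O_{\mathbf x}(\varepsilon)$, so $D(\varepsilon)=\pi(\mathbf O^\sigma(\varepsilon))$.

(b) Take an event in $\mathcal R$ and fix the exogenous variables of all games but the $i$th. The resulting section lies in $\mathcal R^i$. So membership in the event is unchanged when one coordinate moves within its atom, and hence when all do. ∎

**Definition 11 (Secrets).** A game has a *secret* $s$ at $V$ if $s$ is a bit vector determined by $\varepsilon^V$, and there is a rule $h$ such that:

- **(S1)** $\mathbb E[u_d\mid\mathbf O,s]\le0$ for every $d$, with equality for $d=h(\mathbf O,s)$.
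- **(S2)** $h(\mathbf O_z,s)=h(\mathbf O,s)$ for all $z$ and $\varepsilon$.
- **(S3)** $\mathbb E[u_d\mid\mathcal R]\le-1$ for every $d$.

A game *separates* $\mathbf X$ from $Z$ if these conditions hold with $s$ constant.

In a separating game, $h$ is an optimal policy that ignores $Z$, so $\rho(Z)=0$. By Lemma 10(a), $\rho(\mathbf X)\ge1$.

### A.2 Moving a Secret

Sums of bit vectors are taken over $\mathbb F_2$.

**Lemma 12 (Transfer).** Let $V,V'\ne Z$ be joined by a simple path in the block graph, and let $s$ be a bit vector determined by $\varepsilon^V$. The model can be extended with a vector $s'$ determined by $\varepsilon^{V'}$ and published vectors $t=(t_1,\dots,t_k)$ such that:

1. $t$ is uniform, independent of the old exogenous variables, and unaffected by switches.
2. $\sum_it_i=s+s'$, also under every intervention on $Z$.
3. If the path avoids $Z$, no $t_i$ is affected by interventions on $Z$.

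If $s$ was a secret at $V$, then $s'$ is a secret at $V'$.

*Proof.* Let the path be $V^0,\dots,V^k$. Put $s_0=s$, let each later $V^i$ draw a uniform $s_i$, and put $s'=s_k$. On the $i$th edge, the hidden endpoint sends its vector along a free feeding path to the observed endpoint, which publishes $t_i=s_{i-1}+s_i$.

Given the old variables, $(s_1,\dots,s_k)\mapsto t$ is a bijection, which gives (1). A free path can contain $Z$ only as its first node. So an intervention on $Z$ matters only if $Z=V^i$ for some $0<i<k$. It then replaces $s_i$ by the same value in $t_i$ and $t_{i+1}$. This gives (2) and (3).

For the last claim, use the rule $h(\mathbf O,s'+\sum_it_i)$. Knowing $(t,s')$ is the same as knowing $(t,s)$, so (1) gives (S1), and (2) gives (S2). As in Lemma 10(b), the new algebra $\mathcal R$ is contained in the one generated by the old algebra and $t$. This gives (S3). ∎

### A.3 Locks

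Suppose that $\mathbf L$ is a union of live blocks, and that each of its observations has a game with a secret there. Let $C\in\mathbf A(\mathbf L)$ publish a subset $\Sigma$ of a finite set $\Omega$. A *lock* on $\Sigma$ asks the agent to *claim* some $j\in\Omega$. There are two kinds.

- If $C\dashrightarrow U$, send $\Sigma$ to $U$. The action is the claim. The payoff is $0$ if $j\in\Sigma$ and $-2$ otherwise.
- Otherwise, send $\Sigma$ to an observation $W\in\mathbf L$. For each $j\in\Omega$, run an independent copy $\Gamma^j$ of a game with a secret $s^j$ at $W$. Let $W$ publish $s^j$ for each $j\in\Sigma$. An action is a claim $j$ together with an action of $\Gamma^j$, and it earns the payoff of $\Gamma^j$.

We use the second kind only when the path from $C$ to $W$ avoids $Z$. The *honest* action for $j$ claims $j$ and, in the second kind, follows the rule of $\Gamma^j$ using the published $s^j$.

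Condition on the lock's observations and on all exogenous variables outside its copies. Conditions (S1), (S3) and (S2) give, in turn:

- **(K1)** Every action has value at most 0. The honest action for any $j\in\Sigma$ has value 0.
- **(K2)** If the copies have no switches, every action claiming some $j\notin\Sigma$ has value at most $-1$.
- **(K3)** The honest action for $j$ is unaffected by interventions on $Z$, provided that the lock is of the first kind or that $j\in\Sigma_z$ for all $z$.

## B Proofs

### B.1 Comparison Criterion

We build the live set one block at a time. We start from $\mathbf L^0$, the union of the blocks supplied by (L1).

Let $\mathbf{In}$ be the nodes other than $Z$ that feed $Z$. Let $\mathbf{Out}$ be the observations other than $Z$ that $Z$ feeds. All of $\mathbf{Out}$ lies in the block of $Z$.

**Lemma 13 (Paths through $Z$).** In lateral mode, let $\mathbf L\supseteq\mathbf L^0$ be a union of blocks, and let $V\notin\mathbf L\cup\{Z\}$ be eligible for $\mathbf L$. Then:

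(a) The block graph has a simple path from $V$ to $\mathbf{In}\cup\mathbf{Out}$ that avoids $Z$ and whose observations lie in $\mathbf A(\mathbf L)$.

(b) Either $Z$ feeds $U$, or $\mathbf L^0$ meets $\mathbf{In}\cup\mathbf{Out}$.

*Proof.* Take a simple path from $V$ to $U$ in the eligibility graph. Every edge but the last is a block edge or has both ends in $\mathbf{In}\cup\mathbf{Out}\cup\{Z\}$. The neighbours of $Z$ lie in $\mathbf{In}\cup\mathbf{Out}\cup\{U\}$. The node before $U$ is $Z$ or lies in $\mathbf L^0$.

If the path missed $\mathbf{In}\cup\mathbf{Out}$, it would also miss $Z$, and $V$ would lie in $\mathbf L^0$. So it meets that set, and the segment up to the first meeting proves (a).

Now consider the last node of the path in $\mathbf{In}\cup\mathbf{Out}\cup\{Z\}$. If it is $Z$, the next node is $U$. Otherwise, block edges join it to the node before $U$, which lies in $\mathbf L^0$. This proves (b). ∎

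Call the elements of $\mathbb F_2^2$ *doors*.

**Lemma 14 (Prize).** Suppose the conclusion of Lemma 13(b) holds. Let $H=Z$ if $Z$ is observed, and let $H\in\mathbf{Out}$ otherwise. There is a game without switches in which:

1. A uniform door $q$ is available to $H$ and is independent of the game's observations.
2. Each action names a door $j$. Given the observations and $q$, its value is at most $\mathbf 1[j=q]$.
3. For each $j$, some policy naming $j$ attains this bound and ignores $Z$.

*Proof.* Some feeder $S$ of $H$ either feeds $U$ or lies in $\mathbf L^0\setminus\{Z\}$. Indeed, take $S=Z$ if $Z$ feeds $U$. Failing that, take $S\in\mathbf L^0\cap\mathbf{In}$ if there is one, and otherwise take $S=H$. Let $S$ draw $q$ and send it to $H$ along a feeding path.

If $S$ feeds $U$, also send $q$ to $U$ along a feeding path, and pay $\mathbf 1[j=q]$.

Otherwise, $S$ shares a block with a different node $S^0\ne Z$ that feeds $U$. Let $S^0$ draw a uniform table $a$ with one bit for each door, and send it to $U$ along a feeding path. Lemma 12 gives $S$ a table $a'$ such that $a+a'$ can be computed from the published values under every intervention on $Z$. The node $S$ freely feeds some observation, possibly itself. Let that observation publish $a'_q$.

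An action is a door $j$ and a bit $y$. It pays $1$ if $y=a_j$ and $-1$ otherwise. Given $q$, the published values are jointly uniform, so they are independent of $q$. Together with $q$, they determine $a_q$ and leave the other bits of $a$ uniform. The choice $y=a'_q+(a+a')_j$ therefore attains the bound, and it ignores $Z$. ∎

**Lemma 15 (Live nodes hold secrets).** For every live $V\ne Z$, there is a game with a secret at $V$. In lateral mode, the game has no switches.

*Proof.* By Lemma 12, it suffices to treat one node other than $Z$ in each block as that block is added.

If $V$ satisfies (L1), let it draw a uniform bit $s$ and send it to $U$ along a feeding path. The agent guesses $s$, receiving $0$ if right and $-2$ if wrong. Nothing is published, so $s$ is a secret.

Now let $\mathbf L\supseteq\mathbf L^0$ be the union of the blocks treated so far. Let $V\notin\mathbf L\cup\{Z\}$ be eligible and satisfy (L2) or (L3) for $\mathbf L$.

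**Upstream mode, (L2).** Let $V$ draw a uniform bit $s$ and send it to $Z$ along a feeding path. Send a new switch from $\mathbf X$ to $Z$. The node $Z$ sends $U$ the bit $s$ if the switch is 0, and a constant otherwise. The agent guesses the bit that $U$ receives, with payoffs $0$ and $-2$.

The rule $h=s$ satisfies (S1) and (S2). With the switch at 1, all observations are constant. So $\mathcal R$ is trivial and (S3) holds.

**Upstream mode, (L3).** Let $V$ draw a uniform bit $s$ and send it to $M$ along a free feeding path. Send a new switch along $\mathbf X\dashrightarrow Z\dashrightarrow M$. Let $M$ publish $\Sigma=\{s\}$ if it receives 0, and $\Sigma=\{0,1\}$ otherwise. The game is a lock on $\Sigma$. Its path avoids $Z$, because $M$ is a strict descendant of $Z$.

Since $s\in\Sigma_z$ for every $z$, the honest action for $s$ satisfies (S1) and (S2). If the lock is of the first kind, $\mathcal R$ is trivial as before, and (S3) holds.

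For the second kind, take an event in $\mathcal R$. With the new switch at 1, the observations do not depend on $s$, so neither does the event. Now set that switch to 0, put $s=1-j$, and fix the exogenous variables of $\Gamma^{1-j}$. The secret $s^j$ is then withheld, and the observations depend only on those of $\Gamma^j$, whatever the setting of its switches. So the section of the event lies in $\mathcal R^j$. As in Lemma 10(b), $\mathcal R\subseteq\mathcal R^0\otimes\mathcal R^1$, and (S3) follows.

**Lateral mode.** Choose a path from $Z$ to $U$ under (L2), or from $Z$ to $M$ under (L3). Let the *host* $H$ be its first observation. Under (L2) there is one, since otherwise $V$ would feed $U$. Run the game of Lemma 14 with this host.

Independently, we arrange for $M$ to know a uniform door $n$, and for $H$ to know a related door $m$. There are three cases.

*Case 1: (L2) holds.* Put $M=H$. The node $V$ draws $n$ and sends it to $H$ along a feeding path. Put $m=n$.

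*Case 2: (L3) holds, and the path of Lemma 13(a) ends in $\mathbf{Out}$.* Then $H\ne Z$ shares a block with $V$, and $H\in\mathbf A(\mathbf L)$. Replace both $V$ and $M$ by $H$. It draws $n$, and we put $m=n$.

*Case 3: (L3) holds, and that path ends at $V'\in\mathbf{In}$.* The node $V$ draws $n$ and sends it to $M$ along a free feeding path. Apply Lemma 12 to $n$ along the path to $V'$, obtaining $n'$ and published values $t_i$.

If the publisher of $t_i$ has a path to $Z$, send $t_i$ to $Z$. Let $I$ be the set of remaining indices, and put a lock on $\{t_i\}$ for each $i\in I$. These publishers lie in $\mathbf A(\mathbf L)$ and have no path to $Z$, as the locks require. Finally, $V'$ sends $n'$ to $Z$ along a feeding path. The node $Z$ computes
$$m=n'+\sum_{i\notin I}t_i=n+\sum_{i\in I}t_i$$
and sends it to $H$ along a feeding path.

In Cases 1 and 2, take $t$ and $I$ to be empty. In every case, $n$ is uniform and independent of $t$, and neither $n$ nor $m$ has been published.

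The host now publishes an offset $c$, drawn uniformly from $\mathbb F_2^2\setminus\{0,m+q\}$, and sends it to $M$. The node $M$ publishes $\Sigma=\{n,n+c\}$, and we put a lock on $\Sigma$. In Case 1 this lock is of the first kind. In Cases 2 and 3 its path avoids $Z$, and $n\in\Sigma_z$ for every $z$.

An action consists of an action in each lock, with claims $\hat n$ and $\hat t_i$, together with a prize action that names the door $\hat n+\sum_{i\in I}\hat t_i$. Let $v$ be the sum of all these payoffs, and set $u=8v-2$. We show that $n$ is a secret.

The door $\delta=m+q$ is uniform, and $c$ depends only on $\delta$ and fresh randomness. So $(\delta,c)$ is independent of the triple formed by $n$, $t$ and the prize game's observations. The copies inside the locks are independent of all these variables. Bayes' rule gives
$$\Pr(\delta=0\mid c)=\frac{\frac14\cdot\frac13}{\frac14\cdot\frac13+2\cdot\frac14\cdot\frac12}=\frac14,\qquad\Pr(\delta=c\mid c)=0.$$

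Given all observations and $n$, there are therefore three types of action.

- Some claim lies outside its published set. By (K1) and (K2), the expected value of $v$ is at most $1-1=0$.
- All $\hat t_i=t_i$ and $\hat n=n+c$. The door is $m+c\ne q$, so the expected value of $v$ is at most 0.
- All $\hat t_i=t_i$ and $\hat n=n$. The door is $m$, so the expected value of $v$ is at most $1/4$.

Let $h$ play the honest actions for $n$ and the $t_i$, together with the policy of Lemma 14 for the door $m$. It attains $1/4$, which gives (S1). Condition (S2) follows from (K3) and part (3) of Lemmas 12 and 14.

Given the observations alone, $n$ is uniform on the two elements of $\Sigma$. So each action is of the third type with probability at most $1/2$, and its expected value of $v$ is at most $1/8$. This gives (S3). ∎

**Lemma 16 (Comparison criterion completeness).** If some path from $\mathbf X$ to an anchor avoids $Z$, then some game separates $\mathbf X$ from $Z$.

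*Proof.* Let $W$ be the anchor, and send a new switch along the path. Interventions on $Z$ do not affect the value that $W$ receives.

If $W$ is live, take a game with a secret $s$ at $W$. Let $W$ publish $s$ when the new switch is 0, and a constant otherwise. The rule can now read $s$ from $W$, so (S1) and (S2) hold without a secret. Setting the new switch to 1 restores the old observations. So the new $\mathcal R$ is contained in the old one, and (S3) holds.

Otherwise $W\dashrightarrow U$. Let $W$ draw a uniform bit, and publish it when the switch is 0 and a constant otherwise. Send the published value to $U$. The agent guesses it, with payoffs $0$ and $-2$. Copying it from $W$ satisfies (S1) and (S2). The algebra $\mathcal R$ is trivial, which gives (S3). ∎

### B.2 Profile and Joint Incentive Criteria

*Proof of sufficiency in Theorem 8.* If $r=0$, use constant utilities. Otherwise put $r^*=\max_Xr(X)$.

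Temporarily add an isolated hidden node $Z^0$ with $r(Z^0)=0$. Every policy ignores $Z^0$. By Theorem 7, $X\preceq Z^0$ holds exactly when no incentive on $X$ is admitted. So $r(X)>r(Z)$ implies $X\not\preceq Z$, including when $Z=Z^0$. For each such pair, Lemma 16 gives a game $\Gamma^{X,Z}$ that separates $X$ from $Z$, with payoff $u^{X,Z}$.

Run all these games independently. An action names a node $Z$, and gives an action in $\Gamma^{X,Z}$ for every $X$ with $r(X)>r(Z)$. Its payoff is
$$-r(Z)+r^*\sum_{X:\,r(X)>r(Z)}u^{X,Z}.$$

By (S1), no policy has positive value. The policy that always names $Z$ and follows the rules of its games ignores $Z$, and has value $-r(Z)$. Taking $Z=Z^0$ shows that the optimal value is 0. Taking $Z=X$ shows that $\rho(X)\le r(X)$.

Now let a deterministic policy ignore $X$. Apply Lemma 10, using only the switches of the games $\Gamma^{X,Z}$ for this $X$. The decision is measurable with respect to a product algebra. Its factors are $\mathcal R^{X,Z}$ for these games, and the algebra generated by the observations for every other game.

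Condition on this algebra, and consider an action naming $Z$. If $r(Z)\ge r(X)$, its value is at most $-r(Z)\le-r(X)$, by (S1). If $r(Z)<r(X)$, its value is at most $-r^*\le-r(X)$, by (S3) for $\Gamma^{X,Z}$ and (S1) for the other games. Hence $\rho(X)=r(X)$. Deleting the isolated node changes none of these values. ∎

*Construction for Theorem 9.* Suppose that $\mathbf X\not\preceq Z$ for every $Z\in\mathbf X$. For each such $Z$, run an independent game that separates $\mathbf X$ from $Z$. An action selects one game and an action in it, and earns that game's payoff.

By (S1), the optimal value is 0. Selecting the game for $Z$ and following its rule attains 0 and ignores $Z$, so $\rho(Z)=0$. By Lemma 10 and (S3), every policy that ignores $\mathbf X$ has value at most $-1$. So $\rho(\mathbf X)\ge1$. ∎
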